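# A consistent variable selection method for partial correlations in large dimensions without normality or fourth moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of the non-zero partial correlations of $p$ variables from $n$ observations, where $p$ may be proportional to $n$. Yamada, Sakurai and Fujikoshi (2024) proved that a knock-one-out (KOO) method is consistent when the population is normal and the non-zero partial correlations stay away from zero. We show that, for every limit of $p/n$ in $(0,1)$, this method fails for some mixture of two normal distributions, whatever the penalty. We then correct the KOO statistic, assuming that standardized linear combinations of the variables have $L^q$ norm at most $K$. If $q>2$ and these combinations also have bounded densities, the corrected method is consistent whenever $p/n\le c<1$, even if the smallest non-zero partial correlation decays like a small power of $n$. If $q>3$ and $p/n$ is below a constant depending on $q$ and $K$, it is consistent for signals of order $\{(\log p)/n\}^{\min(1/2,\,1-2/q)}$. For $K\ge\sqrt{3q}$, no method can improve this order. No sparsity or eigenvalue condition is used. The tuning depends on the assumed bounds, and the corrected method is not claimed to be fast.

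*AMS 2020 Subject Classification*: primary 62H22; secondary 62G35

*Key Words and Phrases*: Heavy tails, High-dimensional consistency, KOO method, Minimax rate, Partial correlations.

*Abbreviated title*: Selection of Partial Correlations Without Normality

# 1. Introduction

Let $\boldsymbol X_1,\ldots,\boldsymbol X_n$ be independent copies of a $p$-dimensional random vector $\boldsymbol X$, whose mean $\boldsymbol\mu$ and positive definite covariance matrix $\boldsymbol\Sigma$ are unknown. Write $\boldsymbol\Sigma^{-1}=(\sigma^{j_1j_2})$. The partial correlations and the true model are

$$\rho_{j_1j_2}=-\frac{\sigma^{j_1j_2}}{\sqrt{\sigma^{j_1j_1}\sigma^{j_2j_2}}},\qquad J_*=\{(j_1,j_2)\mid \rho_{j_1j_2}\ne0,\ j_1<j_2\}.$$

Put $\rho_{\min}=\min_{J_*}|\rho_{j_1j_2}|$, with $\rho_{\min}=1$ if $J_*$ is empty. For a normal population, finding $J_*$ is the covariance selection problem of Dempster (1972). In general, $J_*$ records which variables enter the best linear predictor of each variable from the others. A selection method is called consistent if it returns $J_*$ with probability tending to one.

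The knock-one-out (KOO) method goes back to Zhao et al. (1986) and Nishii et al. (1988). In terms of the sample partial correlations $r_{j_1j_2}$, it selects

$$\widehat J_d=\{(j_1,j_2)\mid -n\log(1-r_{j_1j_2}^2)-d>0,\ j_1<j_2\},\tag{1.1}$$

where $d$ is a penalty. It is closely related to the multiple tests of Drton and Perlman (2007). Yamada et al. (2024, Theorem 2.2) proved consistency for $d=\{4n/(n-p)\}\log n$ in a framework that includes $p/n\to c\in(0,1)$. They put no restriction on $|J_*|$ or on the eigenvalues of $\boldsymbol\Sigma$. They do require normality, and that $\rho_{\min}$ be bounded away from zero.

Less is known for general populations without sparsity. Wasserman et al. (2013) and Kuchibhotla et al. (2020) give simultaneous confidence intervals for the partial correlations of light-tailed vectors when $p$ is much smaller than $n$. One obstacle to larger $p$ is that least squares coefficients can have a bias of order $p/n$ (see Chang et al., 2023). Robust covariance estimators have operator norm error of order $\sqrt{p/n}$ under fourth moments (Oliveira and Rico, 2024), which also does not vanish when $p\asymp n$.

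Such biases can be removed by U-statistics of high order. This idea appears in Robins et al. (2008), and Kong and Valiant (2018) combine it with polynomial approximation of the inverse. Liu et al. (2026) and Hong et al. (2026) study related estimators of bilinear and quadratic forms. The closest result that we know is that of Chang and Kuchibhotla (2026). They obtain an asymptotically normal estimator of one bilinear form of $\boldsymbol\Sigma^{-1}$ under fourth moments when $p\log^2n=o(n)$. Selection requires control of about $p^2$ such forms at once. The usual device for heavy tails, a median over about $\log p$ subsamples, leaves fewer than $p$ observations in each subsample when $p\asymp n$.

We use the following assumptions. The distribution of $\boldsymbol X$ may change with $n$, but $c,q,K,K'$ do not.

A1: $n,p\to\infty$ and $p\le cn$, where $c\in(0,1)$.

A2: For some $q>2$, $\ (\mathrm E|\boldsymbol a'(\boldsymbol X-\boldsymbol\mu)|^q)^{1/q}\le K$ whenever $\boldsymbol a'\boldsymbol\Sigma\boldsymbol a=1$.

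A3: $\boldsymbol a'\boldsymbol X$ has a density bounded by $K'$ whenever $\boldsymbol a'\boldsymbol\Sigma\boldsymbol a=1$.

Normal distributions satisfy A2 and A3. So do multivariate $t$ distributions with any fixed number of degrees of freedom above two, for a suitable $q$.

We construct a corrected KOO method and prove two results. Under A1–A3, it is consistent when $\rho_{\min}$ is at least a small negative power of $n$. Thus consistent selection holds throughout the dimension range of Yamada et al. (2024), with normality replaced by $2+\varepsilon$ moments and bounded densities. Under A1 and A2 with $q>3$ and $c$ a sufficiently small constant, it is consistent when $\rho_{\min}$ exceeds a constant multiple of

$$\left(\frac{\log p}{n}\right)^{\gamma_q},\qquad \gamma_q=\min\left(\frac12,\ 1-\frac2q\right).$$

This order is optimal for $K\ge\sqrt{3q}$. The second result is simultaneous over all pairs, allows $p\asymp n$, and covers populations with infinite fourth moments.

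Section 2 defines the method and states the two theorems. Section 3 gives examples showing that (1.1) needs correction and that the order above cannot be improved. Section 4 discusses what remains open. All proofs are in the Appendices.

# 2. Corrected KOO method

## 2.1. Explicit form of the corrected statistic

The tuning parameters are numbers $\alpha_0,\alpha\in(0,1)$, $P>0$, $b>1$, $h\in(0,\infty]$, and positive integers $m,D,G$ with $G$ odd. They are specified in Section 2.2.

*Step 1: rough standardization.* Put $\boldsymbol Y_i=(1,\boldsymbol X_i')'$, with coordinates indexed by $0,\ldots,p$. Let $n_0=\lceil(1+c)n/2\rceil$ and

$$\Psi(\boldsymbol a)=\frac1{n_0}\sum_{i=1}^{n_0}\min(|\boldsymbol a'\boldsymbol Y_i|,1).$$

Let $\mathbf A$ be the first positive definite rational matrix, in a fixed enumeration, such that

$$\boldsymbol a'\mathbf A\boldsymbol a\le\alpha\ \Rightarrow\ \Psi(\boldsymbol a)<\alpha_0,\qquad \boldsymbol a'\mathbf A\boldsymbol a\ge\alpha^{-1}\ \Rightarrow\ \Psi(\boldsymbol a)>\alpha_0.\tag{2.1}$$

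Take $\mathbf A=\mathbf I$ if there is none. For $i>n_0$ put $\boldsymbol Z_i=\alpha\mathbf A^{-1/2}\boldsymbol Y_i$. Let $\boldsymbol u_j$ be column $j$ of $\mathbf A^{-1/2}$, scaled to unit length.

*Step 2: a truncated expansion of the inverse.* Put $N=(1-c)n/(4G)$. Form $G$ disjoint groups of the $\boldsymbol Z_i$, whose sizes are independent Poisson variables with mean $N$, drawn independently of the data. Define the radius and the level of $x\in\mathbb R^{p+1}$ by

$$R(x)=\max(1,\|x\|/\sqrt P),\qquad \ell(x)=\lfloor\log_bR(x)^2\rfloor.$$

For a group $\eta$ and unit vectors $\boldsymbol u,\boldsymbol v$, let

$$F(\eta)=\sum_{k=0}^m\binom{m+1}{k+1}\Big(-\frac1N\Big)^k\sum_{(x_1,\ldots,x_k)}1\Big\{\sum_{a=1}^k\ell(x_a)<D\Big\}\,\boldsymbol u'x_1x_1'\cdots x_kx_k'\boldsymbol v.\tag{2.2}$$

The inner sum is over ordered $k$-tuples of members of $\eta$ with distinct indices. For $k=0$ it is $\boldsymbol u'\boldsymbol v$.

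Without the indicator, (2.2) is the familiar unbiased estimator of a Neumann series. The indicator limits the total level of a tuple, so that a long observation is used only together with short ones.

*Step 3: clipping the effect of each observation.* Let $\psi(y)=\max\{-h,\min(y,h)\}$ and $\chi(y)=y-\psi(y)$. Define

$$\widetilde F(\eta)=F(\eta)-\sum_{x\in\eta}\chi\big(F(\eta)-F(\eta\setminus x)\big).\tag{2.3}$$

*Step 4: selection.* For $1\le j_1\le j_2\le p$, let $\widehat\theta_{j_1j_2}$ be the median of $\widetilde F$ over the $G$ groups, with $(\boldsymbol u,\boldsymbol v)=(\boldsymbol u_{j_1},\boldsymbol u_{j_2})$. Let $\widetilde r_{j_1j_2}$ be the point of $[-1,1]$ nearest to $-\widehat\theta_{j_1j_2}(\widehat\theta_{j_1j_1}\widehat\theta_{j_2j_2})^{-1/2}$. Set all $\widetilde r_{j_1j_2}=0$ if some $\widehat\theta_{jj}\le0$, or if the group sizes add up to more than $n-n_0$. The selected model is

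$$\widetilde J_d=\{(j_1,j_2)\mid -n\log(1-\widetilde r_{j_1j_2}^{\,2})-d>0,\ j_1<j_2\}.\tag{2.4}$$

## 2.2. Consistencies of the corrected KOO method

The limits below are uniform over the distributions satisfying the stated assumptions. We begin with an arbitrary $c<1$.

**Theorem 2.1.** *Assume* A1, A2 *and* A3. *There are $\gamma>0$ and a tuning rule, depending only on $c,q,K,K'$, such that*

$$\Pr\Big(\max_{j_1<j_2}|\widetilde r_{j_1j_2}-\rho_{j_1j_2}|\le n^{-\gamma}\Big)\to1.$$

*Moreover, $\Pr(\widetilde J_d=J_*)\to1$ whenever $2n^{1-2\gamma}\le d\le n\rho_{\min}^2/4$.*

For example, $d=2n^{1-2\gamma}$ works if $\rho_{\min}\ge3n^{-\gamma}$. If $\rho_{\min}$ is bounded away from zero, $d=n/\log n$ works.

For small $c$ and $q>3$, we can drop A3 and reach the optimal order.

**Theorem 2.2.** *Let $q>3$. There are positive constants $c_0,C_*$ and a tuning rule, depending only on $q$ and $K$, such that the following holds under* A1 *with $c=c_0$ and* A2. *With $\varepsilon_n=C_*\{(\log p)/n\}^{\gamma_q}$,*

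$$\Pr\Big(\max_{j_1<j_2}|\widetilde r_{j_1j_2}-\rho_{j_1j_2}|\le\varepsilon_n\Big)\to1.$$

*Moreover, $\Pr(\widetilde J_d=J_*)\to1$ whenever $2n\varepsilon_n^2\le d\le n\rho_{\min}^2/4$.*

In particular, four moments suffice for the BIC-type penalty $d=2C_*^2\log p$ to be consistent when $\rho_{\min}\ge3C_*\sqrt{(\log p)/n}$.

To describe the tuning rules, put $s=\min(q,4)/2$ and $t=\log p$. The constants $\alpha_0,\alpha,G,C_0$ and a small $\beta>0$ are fixed in the proofs.

- For Theorem 2.1: $P=C_0n$, $b=2$, $m=D=\lceil\beta\log n\rceil$ and $h=\infty$.
- For Theorem 2.2: $P=\beta N$, $m=\lceil\alpha^{-4}\log n\rceil$, $b=(N/t)^{1/(sD)}$ and $h=N^{-1}(N/t)^{1/s}$. Here $D=2\lceil\log n\rceil$ if $q<4$, and $D=2$ if $q\ge4$.

# 3. Two examples

The first example shows that changing the penalty in (1.1) cannot give Theorem 2.1 or Theorem 2.2. Fix $c\in(0,1)$, and let $\zeta>0$ solve

$$\frac12\left(\frac1{1+\zeta/2}+\frac1{1+3\zeta/2}\right)=1-c.\tag{3.1}$$

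Put $r_c=\zeta/\{4(1+\zeta)\}$, and let $\xi=\pm1$ with equal probabilities. Given $\xi$, let $\boldsymbol X$ be centered normal, with the following covariances.

- $X_1,\ldots,X_4$ have variance 1, and $X_5,\ldots,X_p$ have variance $1-\xi/2$.
- $(X_1,X_2)$ has covariance $\xi/2$, and $(X_3,X_4)$ has covariance $r_c/2$.
- All other covariances are zero.

**Theorem 3.1.** *This distribution has $J_*=\{(3,4)\}$ and $\rho_{\min}=r_c/2$. It satisfies* A2 *for every $q>2$ with $K=\sqrt{3q}$, and* A3 *with $K'=1$. If $p/n\to c$, then $r_{12}\to r_c$ and $r_{34}\to r_c/2$ in probability. Consequently,*

$$\Pr(\widehat J_d=J_*\text{ for some }d)\to0.$$

The second example, constructed in Appendix B from independent pairs of variables, gives a lower bound for all methods.

**Theorem 3.2.** *Assume* A1, *and let $q>2$, $K\ge\sqrt{3q}$ and $K'\ge1$. Let $\mathcal P_n$ be the set of distributions satisfying* A2, A3 *and $\rho_{\min}\ge\frac14\{(\log p)/n\}^{\gamma_q}$. Every selection method $\widehat J$, randomized or not, satisfies*

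$$\inf_{\mathcal P_n}\Pr(\widehat J=J_*)\to0.$$

The ideas behind this bound are known. Wang et al. (2010) showed that the order $\sqrt{(\log p)/n}$ is necessary under normality. For $q<4$ we adapt the rare-event construction used for heavy-tailed means by Devroye et al. (2016). The new part is that Theorem 2.2 attains the bound with $p$ proportional to $n$.

# 4. Discussion and conclusions

Consistent selection of partial correlations for $p/n\le c<1$ does not require normality, but the KOO statistic has to be changed. For $q>3$, $K\ge\sqrt{3q}$ and $p/n\le c_0(q,K)$, Theorems 2.2 and 3.2 determine the smallest recoverable signal up to a constant factor.

We have not determined the optimal order for $2<q\le3$, or for $c_0<c<1$. In those cases we have only the power rate of Theorem 2.1, under A3.

The results are theoretical. The constants are not optimized, and no simulations are reported. Direct evaluation of (2.2) takes $n^{O(\log n)}$ operations, and we give no efficient algorithm for (2.1). When normality is credible, (1.1) remains the practical choice. Finding a fast method with our guarantees, adaptive to $q$ and $K$, is an open problem.

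# A Proofs of Theorems 2.1–2.2

Since A2 with $q>4$ implies A2 with $q=4$, we assume $q\le4$ in this Appendix, so that $s=q/2$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_r$ for $L^r$ norms. Put $\kappa=\sqrt{1+K^2}$. By A2, $\|\boldsymbol a'\boldsymbol Y\|_q\le\kappa\|\boldsymbol a'\boldsymbol Y\|_2$ for all $\boldsymbol a$. Constants $C$ may change from line to line but do not depend on $n$ or on the order $k$. Throughout, $n$ is sufficiently large.

## A1. Preliminary results

### A1.1. Reduction to one bilinear form

Let $\boldsymbol\Gamma_Y=\mathrm E\boldsymbol Y\boldsymbol Y'$. The lower right block of $\boldsymbol\Gamma_Y^{-1}$ is $\boldsymbol\Sigma^{-1}$. The first lemma uses standard net and small-ball arguments (cf. Koltchinskii and Mendelson, 2015).

**Lemma A1.** *Assume* A1 *and* A2. *Assume also either* (a) A3, *or* (b) *$c\le c_1$ for a suitable $c_1(q,K)>0$. Then $\alpha_0$ and $\alpha$ can be chosen so that $\alpha^2\mathbf A\preceq\boldsymbol\Gamma_Y\preceq\alpha^{-2}\mathbf A$ with probability tending to one. They depend only on $(c,K')$ in case* (a), *and only on $(q,K)$ in case* (b).

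**Proof.** To study $\Psi$, use coordinates in which $\boldsymbol\mu=\boldsymbol0$ and $\boldsymbol\Sigma=\mathbf I$. For fixed $\varrho>0$, symmetrization, the contraction inequality and the bounded differences inequality give

$$\sup_{\|\boldsymbol a\|\le\varrho}|\Psi(\boldsymbol a)-\mathrm E\Psi(\boldsymbol a)|\le4\varrho\sqrt{(p+1)/n_0}+o_p(1).\tag{A.1}$$

Also $\mathrm E\Psi(\boldsymbol a)\le\|\boldsymbol a\|$. Taking $\varrho=\alpha_0/6$, we obtain $\Psi<\alpha_0$ on the ball of radius $\varrho$, with probability tending to one. Note that $\Psi$ is even, subadditive and nondecreasing along rays. We now find $M\ge1$ such that $\Psi>\alpha_0$ on the sphere of radius $M$.

In case (b), Hölder's inequality gives $\Pr(|\boldsymbol a'\boldsymbol Y|\ge1/2)\ge\{3/(4\kappa^2)\}^{q/(q-2)}$ for unit $\boldsymbol a$. Call this bound $4\alpha_0$. Then $\mathrm E\Psi(\boldsymbol a)\ge2\alpha_0$, and (A.1) with radius 1 allows $M=1$ when $c_1$ is small.

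In case (a), take $\alpha_0=(1-c)/7$, so that $p+1\le(1-3\alpha_0)n_0$. Take a $\varrho$-net of the sphere with at most $(3M/\varrho)^{p+1}$ points. By subadditivity, it suffices to prove $\Psi>2\alpha_0$ on the net. Write a net point as $\boldsymbol a=(a_0,\boldsymbol a_1')'$.

If $\|\boldsymbol a_1\|\le\varrho M$, then $|a_0|\ge M/2$, and $\Psi(\boldsymbol a)\ge\Psi(\boldsymbol a/M)\ge1/2-\alpha_0>2\alpha_0$.

Otherwise, A3 gives $\Pr(|\boldsymbol a'\boldsymbol Y|<1)\le2K'/(\varrho M)$. The inequality $\Psi(\boldsymbol a)\le2\alpha_0$ requires $|\boldsymbol a'\boldsymbol Y_i|<1$ for at least $(1-2\alpha_0)n_0$ indices. For large $M$, the probability that this happens at some such net point is at most

$$(3M/\varrho)^{(1-3\alpha_0)n_0}\,2^{n_0}\,\{2K'/(\varrho M)\}^{(1-2\alpha_0)n_0}\to0.$$

In both cases put $\alpha=\frac12\min(\varrho^2,M^{-2})$. Every matrix between $\boldsymbol\Gamma_Y/2$ and $2\boldsymbol\Gamma_Y$ then satisfies (2.1), so a rational solution exists. If $\mathbf A_1$ and $\mathbf A_2$ both satisfy (2.1), then $\boldsymbol a'\mathbf A_1\boldsymbol a\le\alpha$ implies $\boldsymbol a'\mathbf A_2\boldsymbol a<\alpha^{-1}$. Hence $\mathbf A_2\preceq\alpha^{-2}\mathbf A_1$. □

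From now on we condition on the first $n_0$ observations, on the event of Lemma A1. Put $\lambda=\alpha^4$ and $\boldsymbol\Gamma=\mathrm E\boldsymbol Z\boldsymbol Z'$. Then

$$\lambda\mathbf I\preceq\boldsymbol\Gamma\preceq\mathbf I,\qquad\|\boldsymbol a'\boldsymbol Z\|_q\le\kappa\|\boldsymbol a\|\quad(\boldsymbol a\in\mathbb C^{p+1}).\tag{A.2}$$

The groups exhaust the sample with probability $o(1)$. We may therefore treat them as independent Poisson processes with intensity $\nu=N\cdot\mathrm{Law}(\boldsymbol Z)$.

It suffices to prove, for all unit $\boldsymbol u,\boldsymbol v$ and the appropriate $e_n\to0$, that

$$\Pr\big(|\widetilde F-\boldsymbol u'\boldsymbol\Gamma^{-1}\boldsymbol v|>e_n/4\big)\le Cp^{-\delta},\tag{A.3}$$

where $\delta>0$ depends only on $q$. To see this, fix $G=2\lceil3/\delta\rceil+1$ and put $\theta_{j_1j_2}=\boldsymbol u_{j_1}'\boldsymbol\Gamma^{-1}\boldsymbol u_{j_2}$. Each median misses $\theta_{j_1j_2}$ by more than $e_n/4$ with probability $O(p^{-3})$. So all medians are within $e_n/4$ with probability tending to one. Since $\theta_{jj}\ge1$ and $\rho_{j_1j_2}=-\theta_{j_1j_2}(\theta_{j_1j_1}\theta_{j_2j_2})^{-1/2}$, it follows that $\max|\widetilde r_{j_1j_2}-\rho_{j_1j_2}|\le e_n$.

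Rule (2.4) selects a pair exactly when $\widetilde r_{j_1j_2}^{\,2}>1-e^{-d/n}$. If $2ne_n^2\le d\le n\rho_{\min}^2/4$, then

$$e_n^2\le1-e^{-d/n}<\rho_{\min}^2/4<(\rho_{\min}-e_n)^2.$$

Hence $\widetilde J_d=J_*$ on the same event.

### A1.2. Poisson integrals

Let $\eta$ be a Poisson process with finite intensity $\nu$. For a bounded function $f$ of $k$ arguments, let $I_k(f)$ be its multiple Wiener–Itô integral, with $I_0(f)=f$ for constants. Write $\nabla_x\Phi(\eta)=\Phi(\eta+\delta_x)-\Phi(\eta)$. We use the following facts (Last and Penrose, 2018, Chapters 4, 12 and 18; Peccati et al., 2010).

(P1) The sum of $f$ over ordered tuples of distinct members of $\eta$ equals $\sum_{S\subset\{1,\ldots,k\}}I_{|S|}(f_S)$. Here $f_S$ is $f$ with the arguments outside $S$ integrated against $\nu$.

(P2) Call each argument of each of several kernels $f_a$ a *slot*. A *diagram* is a partition of the slots into blocks of size at least two, no block containing two slots of the same kernel. Then $\mathrm E\prod_aI_{k_a}(f_a)$ is a sum over all diagrams. The term of a diagram is the integral of $\prod_af_a$, with the slots in each block identified and one copy of $\nu$ for each block.

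(P3) $\nabla_xI_k(f)=\sum_{a=1}^kI_{k-1}(f|_{x_a=x})$. If $\Phi$ is bounded, or is a finite sum of such integrals, then

$$\mathrm E\{I_k(f)\Phi\}=k^{-1}\,\mathrm E\int\nabla_xI_k(f)\,\nabla_x\Phi\,\nu(dx).$$

(P4) The conditional expectation of $I_k(f)$ given the points in a set $\mathcal S$ is $I_k(f1_{\mathcal S^k})$.

(P5) (Mecke's formula.) $\mathrm E\sum_{x\in\eta}\phi(x,\eta\setminus x)=\mathrm E\int\phi(x,\eta)\,\nu(dx)$ for $\phi\ge0$.

### A1.3. A bound for diagrams of paths

Let $\pi$ be a probability measure, fix $r\in(2,4]$, and put $L=n^{1/200}$. A *path kernel* of length $k$ is a product of bounded complex *factors*,

$$w(x_1,\ldots,x_k)=g_0(x_1)\,g_1(x_1,x_2)\cdots g_{k-1}(x_{k-1},x_k)\,g_k(x_k).$$

We call $g_1,\ldots,g_{k-1}$ its *links*. The kernel is *admissible* if every link has norm at most $L^{-1}$ as an integral operator on $L^2(\pi)$, and

$$\Big\|\prod_{a=0}^k(1\vee|g_a|)\Big\|_{L^r(\pi^k)}\le2^{k+1}.\tag{A.4}$$

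In a diagram of path kernels, a block is *large* if it has at least three slots. A link is *single* if no other link joins the same two blocks. Large blocks and single links are called *defects*. Give each block a weight function of modulus at most one. The *value* of the diagram is the integral of the product of all kernels and weights, with one copy of $\pi$ for each block.

**Lemma A2.** *Consider two or four admissible kernels of total length $\bar k\le\log^2n$. If there are four, assume that all their factors are bounded by $L$.*

(i) *A diagram without defects matches the kernels in pairs, slot by slot, in the same or in the reverse order.*

(ii) *Let $\mathcal D$ be a set of diagrams, each having a defect. Suppose that in each of them at least half of the large blocks have weights bounded by $n^{-1/5}$. Then the absolute values of the diagrams in $\mathcal D$ add up to at most $C^{\bar k}n^{-\delta_0}$. Here $C$ is absolute and $\delta_0>0$ depends only on $r$.*

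**Proof.** *Counting.* Call a slot *ordinary* if it has a predecessor in its kernel, both lie in blocks of size two, and the link between them is not single. The second link joining these two blocks must join the two partner slots. So the partner of an ordinary slot comes immediately before or after the partner of its predecessor. This proves (i).

With $S$ single links and $B$ large blocks, at most $4+S+8B$ slots are not ordinary. A diagram is determined by labelling each slot "before", "after" or "not ordinary", and listing the blocks of the slots of the last kind. Hence at most $3^{\bar k}\bar k^{36i}$ diagrams have exactly $i\ge1$ defects.

*The value of one diagram.* Each block is touched by at most eight factors. We can therefore choose greedily a set $\mathcal E$ of at least $S/128$ single links with disjoint end blocks, such that no link joins the end blocks of two different members of $\mathcal E$.

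For $e\in\mathcal E$, call the other factors touching its end blocks its *neighbours*. There are at most 14. Each touches only one end of $e$, because $e$ is single, and none is a neighbour of another member of $\mathcal E$.

Put $L_1=L^{1/20}$, and split each neighbour into a low part $g1\{|g|\le L_1\}$ and a high part $g1\{|g|>L_1\}$. Expanding gives at most $4^{\bar k}$ terms. In one term, treat each $e\in\mathcal E$ as follows.

- If all its neighbours are low, first integrate over its two end blocks. By the operator norm bound, the result is at most $L^{-1}L_1^{14}=L_1^{-6}$, times the suprema of the two weights. For different $e$, these integrations involve disjoint blocks and factors.
- Otherwise, bound one high neighbour by $L_1^{-(r-2)/2}(1\vee|g|)^{r/2}$.

Either way we gain a factor $L_1^{-(r-2)/2}$. Bound the remaining factors by $(1\vee|g|)^{r/2}$ and the weights by their suprema. The term is then at most

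$$L_1^{-(r-2)S/256}\,n^{-B/10}\int\prod_{\text{all factors }g}(1\vee|g|)^{r/2}.$$

The factors touching large blocks contribute at most $L^{16B}$. After their removal, every variable occurs in at most two kernels. Apply the Cauchy–Schwarz inequality one variable at a time, as in Finner (1992). This bounds the remaining integral by a product of $L^2$ norms, one for each kernel, which is at most $C^{\bar k}$ by (A.4).

Since $L^{16}n^{-1/10}=n^{-1/50}$, the value has modulus at most $C^{\bar k}n^{-2\delta_0(S+B)}$ for some $\delta_0=\delta_0(r)>0$. Finally, $\sum_{i\ge1}\bar k^{36i}n^{-2\delta_0i}\le n^{-\delta_0}$. □

We apply the lemma with

$$\omega(x)=\frac{R(x)^s}{\{N\,\mathrm ER(\boldsymbol Z)^q\}^{1/2}},\qquad d\pi=\omega^2\,d\nu,\qquad\mathcal I(w)=I_k(\omega^{\otimes k}w),$$

for path kernels $w$ of bounded support. Note that $\pi$ is a probability measure. In (P2), a block of size $i$ now carries the weight $\omega^{i-2}$. Diagrams of two kernels have no large blocks, so every admissible $w$ of length $k\le\frac12\log^2n$ satisfies

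$$\mathrm E|\mathcal I(w)|^2\le2\|w\|_{L^2(\pi^k)}^2+C^kn^{-\delta_0}.\tag{A.5}$$

In particular, $\mathrm E|\mathcal I(w)|^2\le C^k$ by (A.4).

### A1.4. Expansion of the statistic

Put

$$\mathcal Z_0=\{\ell<D/2\},\qquad\mathcal Z_1=\{D/2\le\ell<D\},\qquad\Lambda=\sum_{i=0}^{D-1}b^{i(1-s/2)}.$$

**Lemma A3.** *There are $C_0$ and $C$, depending only on $q,K,\lambda$, with the following property. If $b\ge5/4$, $b^{1-s/2}\le2$ and $P\ge C_0(p+1)$, then $F=\mathrm EF+\sum_{k=1}^mI_k(f_k)$, where:*

(i) $|\mathrm EF-\boldsymbol u'\boldsymbol\Gamma^{-1}\boldsymbol v|\le C(b^{-D(s-1)}+e^{-\lambda m})$.

(ii) $\int|f_1|^s\,d\nu\le CN^{1-s}$.

(iii) *$f_k$ is a mixture of functions $\omega^{\otimes k}w$, with respect to a complex measure of total variation at most $\Lambda P^{-1/2}(CP/N)^{k/2}$. Each $w$ is a path kernel such that:*

- (a) *every factor has $L^q(\pi)$ norm at most one in each of its variables, for every value of the other variable;*
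- (b) *every link has operator norm at most $\kappa P^{-1/2}$, and $|g_0|\le P^{1/2}$;*
- (c) *$w$ vanishes outside a product of $k$ sets, of which at most one is $\mathcal Z_1$ and the others are $\mathcal Z_0$.*

**Proof.** For complex $z$ with $|z|\le b^{s-1}$, put

$$\boldsymbol\Gamma(z)=\mathrm E\,z^{\ell(\boldsymbol Z)}\boldsymbol Z\boldsymbol Z',\qquad\boldsymbol\Delta(z)=\mathbf I-\boldsymbol\Gamma(z).$$

We have $|z^{\ell(x)}-1|\le2(\|x\|^2/P)^{s-1}$, and $\big\|\|\boldsymbol Z\|^2\big\|_s\le\kappa^2(p+1)$ by (A.2). For large $C_0$, Hölder's inequality gives

$$\|\boldsymbol\Gamma(z)-\boldsymbol\Gamma\|\le2\kappa^2(\kappa^2/C_0)^{s-1}\le\lambda/2,\qquad1\le\mathrm ER(\boldsymbol Z)^q\le2.$$

Thus $\|\boldsymbol\Delta(z)\|\le1-\lambda/2$ on the whole disc.

For a power series $\phi$, let $\langle\phi\rangle$ be the sum of its coefficients of degree less than $D$. The indicator in (2.2) equals $\langle z^{\sum_a\ell(x_a)}\rangle$. Also,

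$$\sum_{k=0}^m\binom{m+1}{k+1}(-y)^k=\sum_{i=0}^m(1-y)^i.$$

By (P1), we obtain $f_k$ as follows. Substitute $y=\boldsymbol\Gamma(z)+\mathbf E$ in this polynomial and keep the words containing $\mathbf E$ exactly $k$ times. Replace the $a$th occurrence of $\mathbf E$ by $z^{\ell(x_a)}x_ax_a'/N$, and apply $\langle\boldsymbol u'(\cdot)\boldsymbol v\rangle$. The result is

$$f_k=\Big(-\frac1N\Big)^k\Big\langle z^{\sum_a\ell(x_a)}\sum_{i_0+\cdots+i_k\le m-k}\boldsymbol u'\boldsymbol\Delta(z)^{i_0}x_1x_1'\boldsymbol\Delta(z)^{i_1}\cdots x_kx_k'\boldsymbol\Delta(z)^{i_k}\boldsymbol v\Big\rangle,\tag{A.6}$$

with $f_0=\mathrm EF$.

(i) The function $\sum_{i\le m}\boldsymbol u'\boldsymbol\Delta(z)^i\boldsymbol v$ is bounded by $2/\lambda$ on the disc. By Cauchy's estimate, its coefficient of degree $l$ is at most $Cb^{-l(s-1)}$ in modulus. Its value at $z=1$ is within $\lambda^{-1}(1-\lambda)^{m+1}$ of $\boldsymbol u'\boldsymbol\Gamma^{-1}\boldsymbol v$. Summing over $l\ge D$ proves (i).

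(ii) For $k=1$, the sum inside (A.6), evaluated at $x_1=\boldsymbol Z$, has $L^s$ norm at most $4\kappa^2/\lambda^2$ on the disc. Its coefficient of degree $l$ therefore has $L^s$ norm at most $Cb^{-l(s-1)}$. Now $N|f_1|$ is at most the sum of the moduli of these coefficients. Hence $\|Nf_1(\boldsymbol Z)\|_s\le C$.

(iii) Use the smaller circle $|z|=b^{s/2-1}$. The number $\langle\phi\rangle$ is the average over this circle of $\phi(z)\sum_{l<D}z^{-l}$, and the last sum has modulus at most $\Lambda$.

Put $U(x)=x/R(x)$. Then $\|U(x)\|^2\le P$ and $\|\boldsymbol a'U\|_{L^q(\pi)}\le\kappa\|\boldsymbol a\|$. On the circle,

$$\frac{z^{\ell(x)}xx'}N=\omega(x)\,\vartheta(x)\,\frac{U(x)U(x)'}{\sqrt N},\qquad|\vartheta(x)|\le\sqrt2\,\Big(\frac{R(x)^2}{b^{\ell(x)}}\Big)^{1-s/2}\le3.$$

The matrices $\mathbf M_a=\boldsymbol\Delta(z)^{i_a}/(1-\lambda/2)^{i_a}$ have norm at most one. Take

$$g_0(x)=\frac{\boldsymbol u'\mathbf M_0U(x)}\kappa,\qquad g_a(x,y)=\frac{U(x)'\mathbf M_aU(y)}{\kappa\sqrt P},\qquad g_k(x)=\frac{U(x)'\mathbf M_k\boldsymbol v}\kappa.$$

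These factors satisfy (a). They satisfy (b) because $\|\int U\phi\,d\pi\|\le\kappa\|\phi\|_{L^2(\pi)}$.

The function $f_k$ vanishes unless $\sum_a\ell(x_a)<D$. It is therefore the sum of its restrictions to the $k+1$ product sets in (c). Absorb their indicators and the functions $\vartheta/3$ into the factors, which preserves (a) and (b). The total variation of the resulting mixture is at most

$$(k+1)\,\Lambda\,3^k(2\kappa/\lambda)^{k+1}P^{(k-1)/2}N^{-k/2}.\qquad□$$

## A2. Proof of Theorem 2.1

Use Lemma A1(a) and the first tuning rule. Then $\widetilde F=F$ and $\Lambda\le2^m$. Put

$$r=\frac{q+2}2,\qquad r'=\frac{q(q+2)}{q-2},\qquad\epsilon=\frac q{2r'},$$

so that $1/r=1/q+1/r'$.

Let $w$ be a kernel from Lemma A3(iii). Integrating $x_1,\ldots,x_k$ in this order gives $\int\prod_{a\ge1}(1\vee|g_a|)^q\,d\pi^k\le2^k$. The bounds $|g_0|\le P^{1/2}$ and $\|g_0\|_q\le1$ give $\|g_0\|_{r'}\le P^{1/2-\epsilon}$. By Hölder's inequality and (b), $w$ becomes admissible when $g_0$ is divided by $P^{1/2-\epsilon}$.

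Hence (A.5) and Minkowski's inequality yield

$$\|F-\mathrm EF\|_2\le2^mP^{-\epsilon}\sum_{k=1}^m(CP/N)^{k/2}\le C_1^mn^{-\epsilon}.$$

Fix $G$ using $\delta=\epsilon/2$. Then $C_1$ depends only on $c,q,K,K'$, and we choose $\beta>0$ with $\beta\log C_1\le\epsilon/2$. Chebyshev's inequality gives

$$\Pr(|F-\mathrm EF|>n^{-\epsilon/4})\le Cn^{-\epsilon/2}.$$

By Lemma A3(i), the bias is at most $C(n^{-\beta(s-1)\log2}+n^{-\beta\lambda})$. Thus (A.3) holds with $e_n=n^{-\gamma}$ for any positive $\gamma<\min\{\epsilon/4,\ \beta(s-1)\log2,\ \beta\lambda\}$. □

## A3. Proof of Theorem 2.2

Use Lemma A1(b) and the second tuning rule. The constants are chosen in the following order. The exponent $\delta$ found below depends only on $q$ and fixes $G$. The constants $\lambda$, $C_0$ and then $\beta$ depend only on $q$ and $K$. Finally, $c_0\le\min(c_1,1/2)$ is taken so small that $P=\beta N\ge C_0(p+1)$.

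If $q<4$, then $b\to e^{1/q}\in(5/4,2)$. If $q=4$, then $b\to\infty$ and $b^{1-s/2}=1$. So Lemma A3 applies. In both cases $\Lambda\le Cb^{D(1-s/2)}$.

Put $\tau=h\sqrt t$. From $b^{Ds}=N/t$ we obtain

$$th=(t/N)^{1-1/s},\qquad|\mathrm EF-\boldsymbol u'\boldsymbol\Gamma^{-1}\boldsymbol v|\le Cth,\qquad\int|f_1|^s\,d\nu\le Cth^s,\qquad\Lambda N^{-1/2}\le C\tau.\tag{A.7}$$

Since $D$ is even, $R^2<b^{D/2}$ on $\mathcal Z_0$ and $R^2<b^D$ on $\mathcal Z_1$. Hence

$$\omega\le N^{-1/4}\le n^{-1/5}\ \text{ on }\mathcal Z_0,\qquad\omega\le1\ \text{ on }\mathcal Z_1.\tag{A.8}$$

Let $\eta_0$ and $\eta_1$ be the restrictions of $\eta$ to $\mathcal Z_0$ and $\mathcal Z_1$. They are independent. Put $H=\sum_{k\ge2}I_k(f_k)$.

### A3.1. Moments of the terms of order at least two

Let $w$ be a kernel from Lemma A3(iii) with $k\ge2$, and put $\bar g_a=1\vee|g_a|$. If one factor is omitted, we can integrate from the gap towards the two ends. This gives $\int\prod_{a\ne i}\bar g_a^{\,q}\,d\pi^k\le2^k$ for $i=0,\ldots,k$. Hölder's inequality, applied to these $k+1$ products, gives

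$$\int\prod_{a=0}^k\bar g_a^{\,qk/(k+1)}\,d\pi^k\le2^k.$$

Thus $w$ is admissible with $r=2q/3$. This is the only step that needs $q>3$.

Write each factor as $g=g^\flat+g^\sharp$, where $g^\flat=g1\{|g|\le L\}$. Let $w^\flat$ be the product of the $g^\flat$. By Schur's test, a link $g^\sharp$ has operator norm at most $L^{1-q}$. So $w^\flat$ is admissible. By telescoping, $w-w^\flat$ is a sum of $k+1$ admissible kernels, each containing a factor $g^\sharp$. By (A.4), each of these has squared $L^2$ norm at most $C^kL^{2-r}$.

Since $f_k$ is real, we may take its mixture to be invariant under complex conjugation. Replacing every $w$ by $w^\flat$ then defines a real kernel $f_k^\flat$. Put

$$H^\flat=\sum_{k\ge2}I_k(f_k^\flat),\qquad H^\sharp=H-H^\flat,\qquad V_k=I_k(f_k^\flat1_{\mathcal Z_0^k}),$$

$$V=\sum_{k\ge2}V_k=\mathrm E(H^\flat\mid\eta_0),\qquad\check V=\sum_{k\ge2}\frac{V_k}k,\qquad Q=\int\nabla_xV\,\nabla_x\check V\,d\nu.$$

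We claim that, for some $\delta_1\in(0,1)$ depending only on $q$,

$$\mathrm E\int(\nabla_xH^\flat)^2d\nu\le C\tau^2,\qquad\mathrm E\int(\nabla_xH^\sharp)^2d\nu\le Cn^{-\delta_1}\tau^2,\tag{A.9}$$

$$\mathrm E\int_{\mathcal Z_0}(\nabla_xH^\flat)^4d\nu+\mathrm{Var}\int_{\mathcal Z_1}(\nabla_xH^\flat)^2d\nu+\mathrm{Var}\,Q\le Cn^{-\delta_1}\tau^4.\tag{A.10}$$

By (A.7), the mixture of order $k$ has total variation at most $C^k\beta^{(k-1)/2}\tau$. For small $\beta$, these bounds have sum at most $C\tau$, even after multiplication by $k$ and by the factors $C^k$ in Lemma A2 and (A.5). It is therefore enough to treat individual kernels.

By (P3), $\mathrm E\int|\nabla_xI_k(f)|^2d\nu=k\,\mathrm E|I_k(f)|^2$. So (A.5) proves (A.9). By orthogonality of the different orders, the same two bounds hold for $\mathrm E(H^\flat)^2$ and $\mathrm E(H^\sharp)^2$.

For (A.10), expand each $\nabla_x$ by (P3), which marks one slot in each of four kernels. Then apply (P2). By property (c), each block of a non-vanishing diagram is confined to $\mathcal Z_0$ or to $\mathcal Z_1$, and at most four slots are confined to $\mathcal Z_1$.

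- In the first term, the four marked slots form a large block in $\mathcal Z_0$. Thus there is a defect. At most one large block lies in $\mathcal Z_1$, so at least half of the large blocks lie in $\mathcal Z_0$.
- In each variance, one marked block joins kernels 1 and 2, and another joins kernels 3 and 4. Subtracting the product of the means removes exactly the diagrams in which no block meets both pairs. The remaining diagrams connect all four kernels, so they have a defect by Lemma A2(i). All unmarked blocks lie in $\mathcal Z_0$. For $Q$ this holds by definition. For the integral over $\mathcal Z_1$, it holds because the marked slots use up the slots in $\mathcal Z_1$.

By (A.8), Lemma A2(ii) applies in each case. This proves (A.10).

### A3.2. Tail of the terms of order at least two

We follow the normal approximation method of Nualart and Ortiz-Latorre (2008) and Peccati et al. (2010). Let $\varphi(y)=\mathrm Ee^{\mathrm iyV/\tau}$ and $v_0=\mathrm EV^2/\tau^2\le C$. By (P3), $\mathrm EQ=v_0\tau^2$ and

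$$\varphi'(y)=\frac{\mathrm i}\tau\,\mathrm E\int\nabla_x\check V\,e^{\mathrm iyV/\tau}\big(e^{\mathrm iy\nabla_xV/\tau}-1\big)\,d\nu.$$

For $x\in\mathcal Z_0$ we have $\nabla_xV=\mathrm E(\nabla_xH^\flat\mid\eta_0)$, and $\nabla_xV=0$ elsewhere. Also $\mathrm E\int(\nabla_x\check V)^2d\nu\le\mathrm EV^2$. Thus (A.10), Jensen's inequality and the Cauchy–Schwarz inequality give

$$|\varphi'(y)+v_0y\varphi(y)|\le\frac{|y|}{\tau^2}\mathrm E|Q-\mathrm EQ|+\frac{y^2}{\tau^3}\mathrm E\int|\nabla_x\check V|(\nabla_xV)^2d\nu\le Cn^{-\delta_1/2}(|y|+y^2).$$

Integrating the derivative of $e^{v_0y^2/2}\varphi(y)$, we get

$$|\varphi(y)-e^{-v_0y^2/2}|\le Cn^{-\delta_1/2}(y^2+|y|^3).$$

Fix a smooth $\phi$ with $1_{[-1,1]}\le\phi\le1_{[-2,2]}$. Fourier inversion applied to $\phi(\cdot/y)$ shows that, for $y\ge1$,

$$\Pr(|V|>2y\tau)\le\Pr(|\mathrm N(0,v_0)|>y)+Cn^{-\delta_1/2}.$$

Take $y=C\sqrt t$ and note that $\tau\sqrt t=th$. Chebyshev's inequality for $\mathrm E(H^\sharp\mid\eta_0)$ then gives

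$$\Pr\big(|\mathrm E(H\mid\eta_0)|>Cth\big)\le2e^{-t}+Cn^{-\delta_1/2}.\tag{A.11}$$

### A3.3. The effect of clipping

No tuple contributing to (2.2) contains two points of $\mathcal Z_1$, or a point of level at least $D$. Hence $\nabla_xF$ depends only on $\eta_0$ when $x\in\mathcal Z_1$, and

$$F(\eta)=F(\eta_0)+\sum_{x\in\eta_1}\nabla_xF.$$

Computing $\mathrm E(F\mid\eta_0)$ from this identity and from (P4) gives

$$F(\eta_0)+\int_{\mathcal Z_1}\nabla_xF\,d\nu=\mathrm EF+I_1(f_11_{\mathcal Z_0})+\mathrm E(H\mid\eta_0).$$

Since $\nabla_xF=f_1(x)+\nabla_xH$, definition (2.3) becomes

$$\widetilde F-\mathrm EF=\mathrm E(H\mid\eta_0)+S_0+S_1-S_2,\tag{A.12}$$

where

$$S_0=\sum_{x\in\eta_0}\psi(f_1(x))-\int_{\mathcal Z_0}f_1\,d\nu,\qquad S_1=\sum_{x\in\eta_1}\psi(\nabla_xF)-\int_{\mathcal Z_1}\nabla_xF\,d\nu,$$

$$S_2=\sum_{x\in\eta_0}\big\{\chi\big(f_1(x)+\nabla_xH(\eta\setminus x)\big)-\chi(f_1(x))\big\}.$$

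*The terms $S_0$ and $S_1$.* We use the usual argument for truncated means (cf. Bubeck et al., 2013). If a non-random $f$ satisfies $\int\min(f^2,h|f|)\,d\nu\le Mth^2$, then

$$\Pr\Big(\Big|\sum_{x\in\eta}\psi(f(x))-\int f\,d\nu\Big|>(2M+1)th\Big)\le2e^{-t}.\tag{A.13}$$

Indeed, $\int|\chi(f)|\,d\nu\le Mth$. Moreover, the Poisson exponential formula and the inequality $e^y-1-y\le y^2$ on $[-1,1]$ give $\mathrm E\exp\{\pm I_1(\psi(f))/h\}\le e^{Mt}$.

Since $\min(y^2,h|y|)\le h^{2-s}|y|^s$, (A.7) shows that (A.13) applies to $S_0$ with $M=C$. For $S_1$, (A.9), (A.10) and the inequalities of Chebyshev and Markov give

$$\int_{\mathcal Z_1}\{(\nabla_xH^\flat)^2+(\nabla_xH^\sharp)^2\}\,d\nu\le C\tau^2=Cth^2$$

with probability at least $1-Cn^{-\delta_1}$. The function $\min(y^2,h|y|)$, evaluated at a sum of three numbers, is at most nine times the sum of its three values. So with that probability the hypothesis of (A.13) holds for $f(x)=1_{\mathcal Z_1}(x)\nabla_xF$. Conditioning on $\eta_0$, we obtain

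$$\Pr(|S_0|+|S_1|>Cth)\le4e^{-t}+Cn^{-\delta_1}.\tag{A.14}$$

*The term $S_2$.* The function $\chi$ is 1-Lipschitz and vanishes on $[-h,h]$. Therefore

$$|\chi(y+y_1+y_2)-\chi(y)|\le(|y_1|+|y_2|)\,1\{|y|>h/2\}+C\Big(\frac{y_1^4}{h^3}+\frac{y_2^2}h\Big).$$

Take $y=f_1(x)$, $y_1=\nabla_xH^\flat$ and $y_2=\nabla_xH^\sharp$. By (A.7), $\nu(|f_1|>h/2)\le Ct$. Now (P5), Hölder's inequality, (A.9) and (A.10) give

$$\mathrm E|S_2|\le C\Big(t^{3/4}n^{-\delta_1/4}\tau+t^{1/2}n^{-\delta_1/2}\tau+n^{-\delta_1}\frac{\tau^4}{h^3}+n^{-\delta_1}\frac{\tau^2}h\Big)\le Ct^2n^{-\delta_1/4}h.$$

As $t\le\log n$, Markov's inequality yields $\Pr(|S_2|>th)\le Cn^{-\delta_1/5}$.

Combine this with (A.7), (A.11), (A.12) and (A.14), and recall that $e^{-t}=1/p$. We obtain (A.3) with $\delta=\delta_1/5$ and $e_n=Cth\le C_*\{(\log p)/n\}^{\gamma_q}$. □

# B Proofs of Theorems 3.1–3.2

## B1. Proof of Theorem 3.1

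The matrix $\boldsymbol\Sigma$ is the identity except for $\sigma_{34}=\sigma_{43}=r_c/2$, which gives $J_*$ and $\rho_{\min}$. Given $\xi$, each standardized linear combination is centered normal with variance in $[1/2,3/2]$. This gives A2 and A3.

Let $\boldsymbol x_1,\ldots,\boldsymbol x_p\in\mathbb R^n$ be the columns of the data matrix. Let $\boldsymbol\Pi^0$ be the projection onto the orthogonal complement of $\boldsymbol x_5,\ldots,\boldsymbol x_p$. Define $\boldsymbol\Pi$ in the same way with $\mathbf1_n$ added. Then $\sum_i|\Pi_{ii}-\Pi^0_{ii}|\le1$.

We find the diagonal by a standard leave-one-out calculation (cf. El Karoui, 2010). Write the last $p-4$ coordinates of $\boldsymbol X_i$ as $\sqrt{v_i}\,\boldsymbol g_i$, where $v_i=1-\xi_i/2$ and $\boldsymbol g_i$ is standard normal. Put $\mathbf M=\sum_iv_i\boldsymbol g_i\boldsymbol g_i'$, and let $\mathbf M_{-i}$ omit the $i$th term. Then

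$$\Pi^0_{ii}=(1+v_i\,\boldsymbol g_i'\mathbf M_{-i}^{-1}\boldsymbol g_i)^{-1}.$$

The least singular value of an $n_1\times n_2$ standard normal matrix, $n_1\ge n_2$, is at least $\sqrt{n_1}-\sqrt{n_2}-y$ with probability at least $1-e^{-y^2/2}$ (Davidson and Szarek, 2001). Hence $\max_i\|\mathbf M_{-i}^{-1}\|\le C/n$ with probability tending to one.

When $\|\mathbf M_{-i}^{-1}\|\le C/n$, the conditional fourth central moment of $\boldsymbol g_i'\mathbf M_{-i}^{-1}\boldsymbol g_i$ is $O(n^{-2})$. Interlacing also gives $|\mathrm{tr}\,\mathbf M_{-i}^{-1}-\mathrm{tr}\,\mathbf M^{-1}|\le C/n$. A union bound therefore shows that

$$\max_i\big|\Pi^0_{ii}-(1+v_i\,\mathrm{tr}\,\mathbf M^{-1})^{-1}\big|=o_p(1).$$

Since $\mathrm{tr}\,\boldsymbol\Pi^0/n\to1-c$, equation (3.1) forces $\mathrm{tr}\,\mathbf M^{-1}\to\zeta$ in probability. Consequently,

$$\frac{\sum_i(\xi_i/2)\Pi_{ii}}{\mathrm{tr}\,\boldsymbol\Pi}\to\frac12\cdot\frac{(1+\zeta/2)^{-1}-(1+3\zeta/2)^{-1}}{(1+\zeta/2)^{-1}+(1+3\zeta/2)^{-1}}=r_c.$$

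Condition on the $\xi_i$ and on $\boldsymbol\Pi$. For $j_1,j_2\le4$, the form $\boldsymbol x_{j_1}'\boldsymbol\Pi\boldsymbol x_{j_2}$ has mean $\sum_i\Pi_{ii}\mathrm{Cov}(X_{j_1},X_{j_2}\mid\xi=\xi_i)$ and variance $O(n)$. So the $4\times4$ matrix of these forms, divided by $\mathrm{tr}\,\boldsymbol\Pi$, converges in probability to a block diagonal correlation matrix. Its two blocks have correlations $r_c$ and $r_c/2$.

By the Schur complement formula, $r_{12}$ and $r_{34}$ are the corresponding partial correlations of this $4\times4$ matrix. Their limits follow. With probability tending to one, every $d$ that selects $(3,4)$ also selects $(1,2)$. □

## B2. Proof of Theorem 3.2

Divide the variables into $\lfloor p/2\rfloor$ independent pairs, with one further independent standard normal variable if $p$ is odd. Each pair has law $Q_0=\mathrm N_2(\boldsymbol0,\mathbf I)$ or a law $Q_1$ defined below. Put $o_n=\int\min(dQ_0^n,dQ_1^n)$.

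If $q\le4$, let $\epsilon=(\log p)/(4n)$ and

$$Q_1=(1-\epsilon)Q_0+\epsilon\,\mathrm N_2(\boldsymbol0,\ \mathbf I+\epsilon^{-2/q}\mathbf1_2\mathbf1_2').$$

Its correlation is at least $\epsilon^{1-2/q}/2\ge\frac14\{(\log p)/n\}^{\gamma_q}$, and $o_n\ge(1-\epsilon)^n\ge p^{-1/2}$.

For any assignment of laws to pairs, $\mathbf I\preceq\boldsymbol\Sigma\preceq3\mathbf I$. Given the mixture indicators, $\boldsymbol a'\boldsymbol X$ is centered normal. Its conditional variance is at least $\|\boldsymbol a\|^2$ and has $L^{q/2}$ norm at most $3\|\boldsymbol a\|^2$. Hence A2 and A3 hold with $K=\sqrt{3q}$ and $K'=1$.

If $q>4$, let $Q_1$ be centered normal with unit variances and correlation $\rho=\{(\log p)/(2n)\}^{1/2}$. The Kullback–Leibler divergence of $Q_1^n$ from $Q_0^n$ is $-\frac n2\log(1-\rho^2)\le\frac12\log p$. The Bretagnolle–Huber inequality gives $o_n\ge\frac12p^{-1/2}$.

In both cases every assignment gives a distribution in $\mathcal P_n$, and $J_*$ determines the assignment. Choose the assignment uniformly at random. The labels of the pairs are independent given the data, and the best probability of identifying one label is $1-o_n/2$. So the average probability of recovering $J_*$ is at most $(1-o_n/2)^{\lfloor p/2\rfloor}\to0$. □
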